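\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\re}{\mathbb R}
\newcommand{\vc}[1]{{\mathbf{#1}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A dichotomy for energy-uniform entropy bounds\\
in ``Poincar\'e's Observation''}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Take a microcanonical point on the surface $f(x_1)+\dots+f(x_n)=nt$. Johnson
bounded the relative entropy between its first $k$ coordinates and a Gibbs
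density, and asked for the widest class of $f$ admitting such results. We find
this class for entropy bounds uniform in $t$, assuming that $f$ has a positive
density of states on an interval and that each energy in the interval has a
Gibbs density. Either the relative entropy is unbounded in $t$ for every $n$
and $k$, or it is uniformly of order $k^2/n^2$ for large $n$ and
$2\le k\le n/2$. One integrability condition decides between the two. In the
first case no mixture of Gibbs densities gives a bounded error when $k\ge2$.
For convex $f$ in Johnson's class, the condition is that $f(2x)/f(x)$ be
bounded. We also construct a smooth convex $f$ in that class whose finite
de Finetti error in total variation is as large as exchangeability allows.
\end{abstract}

\section{Notation and Definitions}

A few coordinates of a uniform point on a high-dimensional sphere are nearly
Gaussian. Diaconis and Freedman \cite{DF87} measured the error in total
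variation, and Johnson \cite{J} gave a relative entropy version for the level
sets of an additive Hamiltonian. On the sphere the radius scales out, so one
bound serves for all energies. This is what leads to finite de Finetti
theorems, in which the energy is random. Section 2 of \cite{J} asks for the
widest class of Hamiltonians admitting results of this kind. We answer the
question for entropy bounds that are uniform in the energy. The main step is a
lower bound which applies to every admissible Hamiltonian outside the class.

Let $f:\re\to\re\cup\{\infty\}$ be Borel, and put $F=\{f<\infty\}$,
$R_n(\vc x)=\sum_{i=1}^nf(x_i)$ and $Z_c=\int_Fe^{-cf(x)}dx$. We write
$D(p\|q)=\int p\log(p/q)$, $d_{TV}(p,q)=\int|p-q|$ and $H(p)=-\int p\log p$.

\begin{definition}
Call $f$ \emph{admissible} if:
\begin{enumerate}
\item The image under $f$ of Lebesgue measure on $F$ has a density $\omega$,
which is positive and finite on an open interval $T$ and zero elsewhere.
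\item For each $t\in T$ there is $c=c(t)$ in the interior of
$\{c:Z_c<\infty\}$ such that $f$ has mean $t$ under the density $e^{-cf}/Z_c$
on $F$.
\end{enumerate}
\end{definition}

Every member of Johnson's class $\cF$, recalled in Section \ref{sec:class}, is
admissible with $T=(0,\infty)$. We index Gibbs densities by their energy, so
that $g_{k,t}=e^{-c(t)R_k}/Z_{c(t)}^k$ on $F^k$. Let $\cG_k$ be the set of
mixtures $\int g_{k,t}\,\lambda(dt)$, for probability measures $\lambda$ on $T$.

Under $\pr_t$, let $X_1,X_2,\dots$ be independent with density $g_{1,t}$. Put
$Y_i=f(X_i)$ and $S_n=Y_1+\dots+Y_n$. Write $w_{1,t}$, $\sigma_t^2$ and
$\phi_t$ for the density, variance and characteristic function of $Y_1$, and
$w_{n,t}$ for the $n$-fold convolution of $w_{1,t}$.

The microcanonical measure $h_{n,t}$ is the law of $(X_1,\dots,X_n)$ given
$S_n=nt$, as in Section 3 of \cite{J}. Under it, $(Y_1,\dots,Y_n)$ has density
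proportional to $\prod\omega(y_i)$ on the hyperplane $\sum y_i=nt$. For $k<n$,
its image under the projection $\pi_{n,k}$ onto the first $k$ coordinates has
density
\begin{equation}\label{eq:marg}
p_{n,k,t}(\vc x)=g_{k,t}(\vc x)\,\frac{w_{n-k,t}(nt-R_k(\vc x))}{w_{n,t}(nt)}.
\end{equation}
These objects are defined whenever $w_{n,t}(nt)<\infty$, which holds for almost
every $t$ by (\ref{eq:tilt}) below. All these densities on $F^k$ are functions
of the $f(x_i)$, so distances between them may be computed from the $Y_i$.

Theorem 1.3 of \cite{J} states that for $f\in\cF$, and any law $p$ on the
surface $R_n=nt$,
\begin{equation}\label{eq:johnson}
D(\pi_{n,k}p\,\|\,g_{k,t})\le D(p\|h_{n,t})+\log\frac n{n-k}
+\frac2{\sqrt n/C-1},
\end{equation}
with $C=C(f)$. The constant comes from a local limit theorem under $\pr_t$, and
its dependence on $t$ is not controlled there. The application to de Finetti's
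theorem needs it to be independent of $t$. The following condition is exactly
what this requires.

\begin{definition}\label{def:reg}
An admissible $f$ is \emph{regular} if, for some integer $r\ge1$,
$$\sup_{t\in T}\ \sigma_t\int_\re|\phi_t(u)|^r\,du<\infty .$$
\end{definition}

Our principal result is part (a) of the next theorem.

\begin{theorem}\label{thm:main}
Let $f$ be admissible.

(a) If $f$ is not regular, then
\begin{align*}
\esssup_{t\in T}\ D(p_{n,k,t}\|g_{k,t})&=\infty&&\text{for all }n>k\ge1,\\
\esssup_{t\in T}\ \inf_{G\in\cG_k}D(p_{n,k,t}\|G)&=\infty&&\text{for all }n>k\ge2.
\end{align*}
(b) If $f$ is regular, there are $C$ and $N>C^2$, depending only on $f$, such
that (\ref{eq:johnson}) holds for every $t\in T$ and every $p$ whenever
$n-k\ge N$. If also $k\le n/2$, then
$$\frac{k(k-1)}{Cn^2}\le D(p_{n,k,t}\|g_{k,t})\le\frac{Ck^2}{n^2}
\qquad\text{for every }t\in T.$$
\end{theorem}

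Thus any finite uniform bound, for one coordinate in one dimension (even
$n=2$), forces the optimal rate in all large dimensions. In particular, no
admissible Hamiltonian has a uniform entropy error that tends to zero more
slowly than this.

The theorem also decides when there is a finite de Finetti theorem in relative
entropy. Call a law on $\re^n$ \emph{$f$-invariant} if it is a mixture of the
$h_{n,t}$. Let $\Delta_{n,k}$ be the supremum of
$\inf_{G\in\cG_k}D(\pi_{n,k}P\|G)$ over $f$-invariant $P$.

\begin{corollary}
Let $f$ be admissible. If $f$ is regular, then $\Delta_{n,k}\le Ck^2/n^2$ for
$n\ge2N$ and $k\le n/2$. Otherwise $\Delta_{n,k}=\infty$ for all $n>k\ge2$.
\end{corollary}
\begin{proof}
If $P=\int h_{n,t}\,\lambda(dt)$, take $G=\int g_{k,t}\,\lambda(dt)$ and use
part (b) with the joint convexity of $D$. For the second claim, take
$P=h_{n,t}$ and use part (a).
\end{proof}

For convex Hamiltonians, regularity can be read off from $f$.

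\begin{theorem}\label{thm:convex}
Let $f\in\cF$, and let $\psi$ be the inverse of $f$ on $[0,\infty)$. Whenever
$p_{n,1,t}$ is defined,
\begin{equation}\label{eq:explicit}
\inf_{G\in\cG_1}D(p_{n,1,t}\|G)\ge\frac1n\log\frac{\psi(t)}{\psi(nt)-\psi(t)}-1.
\end{equation}
If $f$ is regular, then $\sup_{x>0}f(2x)/f(x)<\infty$. For convex $f$ the
converse holds.
\end{theorem}

\begin{example}\label{eg}
Both of the following functions belong to $\cF$.
\begin{enumerate}
\item The function $x^2+\epsilon x^4$ with $\epsilon>0$, which motivates
\cite{J}, is regular.
\item The function $\cosh x-1$ is not. For each fixed $n$, the right side of
(\ref{eq:explicit}) is $n^{-1}\log\log t+O(1)$ as $t\to\infty$. Hence the
constant in (\ref{eq:johnson}) cannot in general depend on $f$ alone.
\end{enumerate}
\end{example}

One might hope that uniformity survives throughout $\cF$ in total variation.
Let $\cI_k$ be the set of all mixtures of i.i.d.\ laws on $\re^k$.

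\begin{theorem}\label{thm:tv}
Let $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a
convex $f\in\cF$, smooth on $F=[0,\infty)$ with $1\le f'\le\ell$, such that for
all $n>k\ge1$:
\begin{align}
\limsup_{t\to\infty}\ \inf_{G\in\cG_k}d_{TV}(p_{n,k,t},G)&=2,\label{eq:tv1}\\
\limsup_{t\to\infty}\ \inf_{G\in\cI_k}d_{TV}(p_{n,k,t},G)
&=2\left(1-\frac{n!}{(n-k)!\,n^k}\right).\label{eq:tv2}
\end{align}
\end{theorem}

The right side of (\ref{eq:tv2}) is the worst error over \emph{all}
exchangeable laws \cite{DF80}. For this $f$, then, $f$-invariance gives no
better bound than exchangeability. Equation (\ref{eq:tv1}) disproves the finite
bound $\sqrt{2k/(n-k)}$ in the proof of Corollary 1.5 of \cite{J}. It does not
contradict the statement of that corollary, which concerns infinite sequences.

The closest earlier work is a later paper of Diaconis and Freedman \cite{DF88}.
They consider exponential families with uniformly bounded standardised fourth
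moments, under uniform smoothness conditions of the type in Definition
\ref{def:reg}. They prove that $d_{TV}(p_{n,k,t},g_{k,t})$ is asymptotic to a
constant times $k/n$, uniformly in $t$, as $k\to\infty$ and $k/n\to0$. Theorem
\ref{thm:main}(b) uses their Edgeworth method and Johnson's argument, once we
have shown that a separate moment assumption is unnecessary. The new point is
the necessity in part (a), for which we know of no precedent. It is false in
total variation (Proposition \ref{prop:ig}). We claim no novelty for the bare
fact that uniformity can fail in an exponential family.

Many other results concern a fixed limiting energy. These include Zabell
\cite{Z} and Dembo and Zeitouni \cite{DZ} on conditioned sums, and Johnston and
Prochno \cite{JP} and Barthe and Wolff \cite{BW} on Orlicz balls. Entropic de
Finetti bounds for general exchangeable laws are surveyed in \cite{GJK}. In
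form, Theorem \ref{thm:main} resembles Barron's entropic central limit theorem
\cite{B}, where the relative entropy tends to zero if it is ever finite.

\section{Class of Functions Considered}\label{sec:class}

The class $\cF$ consists of the functions $f$ with the following properties.
First, $f(0)=f(0+)=0$, and $f$ is either even or infinite on $(-\infty,0)$.
Second, $f$ is differentiable on $(0,\infty)$ with $f'>0$. Third,
$\liminf_{x\to\infty}f'(x)>0$, and $\liminf_{x\downarrow0}f'(x)^q/f(x)>0$ for
some $q\in(1,2)$. For such $f$ we have $\omega=\psi'$ or $2\psi'$, and $Z_c$ is
finite exactly when $c>0$. The mean energy decreases continuously from $\infty$
to $0$ as $c$ increases, so $f$ is admissible. Every member of $\cG_1$ is then
nonincreasing in $|x|$ on $F$.

Besides data processing, we use two standard inequalities for probability
measures $P,Q$, events $E$ and functions $\Gamma\ge0$:
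\begin{align}
P(E)\log(1/Q(E))&\le D(P\|Q)+1,\label{eq:event}\\
\textstyle\int\Gamma\,dP&\le D(P\|Q)+\log\textstyle\int e^\Gamma dQ.\label{eq:dv}
\end{align}

Now let $f$ be any admissible function. The standard deviation may be a poor
measure of the scale of $w_{1,t}$, so we introduce another one. For $s,t\in T$,
define
$$K(s|t)=D(w_{1,s}\|w_{1,t}),\qquad J_t=\{s\in T:K(s|t)\le1\},\qquad L_t=|J_t|.$$
The log-likelihood ratio is affine, and has mean $K(s|t)$ under $w_{1,s}$. Hence
\begin{equation}\label{eq:affine}
\log\frac{w_{1,s}(y)}{w_{1,t}(y)}=K(s|t)+(c(t)-c(s))(y-s),\qquad y\in T.
\end{equation}
This gives two familiar identities, the first of which underlies the
saddlepoint method \cite{Da}. For $s,t,y\in T$,
\begin{align}
w_{n,t}(ns)&=e^{-nK(s|t)}\,w_{n,s}(ns),\label{eq:tilt}\\
K(y|t)&=K(y|s)+K(s|t)+(c(t)-c(s))(y-s).\label{eq:three}
\end{align}
By (\ref{eq:three}), $K(\cdot|t)$ is convex. Since $c(\cdot)$ is decreasing, we
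also have
\begin{equation}\label{eq:super}
K(y|t)\ge K(y|s)+K(s|t)\qquad\text{if $s$ lies between $t$ and $y$.}
\end{equation}

\begin{lemma}\label{lem:scale}
The set $J_t$ is a compact subinterval of $T$, and $K(\cdot|t)=1$ at its
endpoints. Moreover
$$\E_tK(S_n/n\,|\,t)\le2/n,\quad \E_te^{K(Y_1|t)/2}\le3,\quad
\sigma_t\le2L_t,\quad \E_t(Y_1-t)^4\le49L_t^4.$$
\end{lemma}
\begin{proof}
The convex function $K(\cdot|t)$ vanishes only at $t$, so it tends to infinity
at an infinite end of $T$. If $s$ tends to a finite end, Markov's inequality
shows that $w_{1,s}$ concentrates on intervals shrinking to that end. Then
$K(s|t)\to\infty$ by (\ref{eq:event}). This proves the first assertion.

By (\ref{eq:affine}), $\pr_t(S_n\ge ns)\le e^{-nK(s|t)}$ for $s\ge t$, and
likewise for the lower tail. Thus $\pr_t(nK(S_n/n|t)\ge x)\le2e^{-x}$, which
gives the first two bounds. Convexity gives $|y-t|/L_t\le\max(1,K(y|t))$. Hence
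the second and fourth moments of $(Y_1-t)/L_t$ are at most $1+8/e<4$ and
$1+2\cdot4!=49$.
\end{proof}

\begin{lemma}\label{lem:moment}
If $f$ is regular, then $\sup_t\E_t(Y_1-t)^4/\sigma_t^4<\infty$.
\end{lemma}
\begin{proof}
Fourier inversion gives $\|w_{r,s}\|_\infty\le C_0/\sigma_s$ for all $s$. Put
$a=\sqrt r\,e^{2(r+1)}$, so that $\pr_t(|S_r-rt|>a\sigma_t)\le e^{-4(r+1)}$. If
$s\in J_t$, then $D(w_{r,s}\|w_{r,t})\le r$, and (\ref{eq:event}) gives
$$\pr_s(|S_r-rt|\le a\sigma_t)\ge3/4.$$
The left side is at most $2aC_0\sigma_t/\sigma_s$, so
$\sigma_s\le3aC_0\sigma_t$. The event $|S_r-rs|\le2\sqrt r\sigma_s$ also has
$\pr_s$-probability at least $3/4$. The two events intersect, so
$r|s-t|\le a\sigma_t+2\sqrt r\sigma_s$. Therefore $L_t/\sigma_t$ is bounded,
and Lemma \ref{lem:scale} applies.
\end{proof}

The next proof uses Theorem \ref{thm:main}(b), which is established
independently in Section \ref{sec:converse}.

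\begin{proof}[Proof of Theorem \ref{thm:convex}]
Under $h_{n,t}$ the largest $Y_i$ lies in $[t,nt]$, so the event
$Y_1\in[t,nt]$ has probability at least $1/n$. A density which is nonincreasing
in $|x|$ gives it probability at most $(\psi(nt)-\psi(t))/\psi(t)$. Now
(\ref{eq:event}) gives (\ref{eq:explicit}).

If $f$ is regular, Theorem \ref{thm:main}(b) and (\ref{eq:explicit}) provide
$n$ and $\epsilon>0$ with $\psi(nt)\ge(1+\epsilon)\psi(t)$ for all $t$. If
$(1+\epsilon)^j\ge2$, it follows that $f(2x)\le n^jf(x)$.

Conversely, let $f$ be convex with $f(2x)\le af(x)$, where $a\ge2$ is an
integer. Then $f(x)\le xf'(x)\le af(x)$, that is,
$\psi(y)/a\le y\psi'(y)\le\psi(y)$. Integrating gives
$\psi(zy)\le\max(z,z^{1/a})\psi(y)$ for $z>0$. With $c=c(t)$ we have
$\int_0^\infty e^{-cf}\ge\psi(1/c)/e$. The density of $cY_1$ at $z>0$ is
therefore
$$\frac{e^{-z}\psi'(z/c)}{c\int_0^\infty e^{-cf}}
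\le e^{1-z}\frac{\psi(z/c)}{z\,\psi(1/c)}\le e^{1-z}\max(1,z^{1/a-1}).$$
The last function does not depend on $t$. It has a finite second moment, so
$c\sigma_t$ is bounded. It lies in $L^{1+1/a}$, so
$c^{-1}\int|\phi_t|^{a+1}$ is bounded by the Hausdorff--Young inequality.
Multiplying the two bounds shows that $f$ is regular.
\end{proof}

\section{Sumsets and Smoothing of Densities}

We prove Theorem \ref{thm:main}(a) in contrapositive form. Fix $n\ge2$, and
suppose until the end of Proposition \ref{prop:global} that
\begin{equation}\label{eq:hyp}
D(p_{n,1,s}\|g_{1,s})\le\Delta<\infty\qquad\text{for almost every }s\in T.
\end{equation}
Put
$$A=\Delta+1,\qquad m=n(n-1),\qquad M=nA\,e^{2n(A+1)}.$$
We first bound the entropy of $w_{m,t}$ from below. We then turn this into a
supremum bound for a truncated density, and finally remove the truncation.

Let $u_s$ be the density of $Y_1$ under $h_{n,s}$. Under every $\pr_t$, it is
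the conditional density of $Y_1$ given $S_n=ns$. If $s$ satisfies
(\ref{eq:hyp}), then $u_s$ has a finite mean by (\ref{eq:dv}), and this mean is
$s$ by exchangeability. Integrating (\ref{eq:affine}) gives, for these $s$ and
all $t$,
\begin{equation}\label{eq:pyth}
D(u_s\|w_{1,t})=D(u_s\|w_{1,s})+K(s|t)\le\Delta+K(s|t).
\end{equation}

The first step is modelled on the Pl\"unnecke--Ruzsa inequality: if adding a set
$B$ to another set enlarges it only by a bounded factor, then the $n$-fold
sumset of $B$ cannot be much larger than that set. For entropy versions of this
principle, see \cite{KV,T,KM}. Here the microcanonical measures force the sumset
to cover almost all of an interval.

\begin{proposition}\label{prop:entropy}
For every $t\in T$, $H(w_{m,t})\ge\log L_t-M$.
\end{proposition}
\begin{proof}
Write $w_j=w_{j,t}$, and let $\tau_y$ denote translation by $y$. Compute the
mutual information of $Y_1$ and $S_n$ by conditioning on each in turn. By
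(\ref{eq:pyth}) and Lemma \ref{lem:scale},
$$\int w_1(y)\,D(\tau_yw_{n-1}\|w_n)\,dy=\E_tD(u_{S_n/n}\|w_1)
\le\Delta+2/n\le A.$$
Let $B=\{y:D(\tau_yw_{n-1}\|w_n)\le M/n\}$. Markov's inequality gives
$\pr_t(Y_1\notin B)\le e^{-2n(A+1)}$.

For almost every $s\in J_t$ we have $D(u_s\|w_1)\le A$. By (\ref{eq:event}),
each $Y_i$ then lies outside $B$ with $h_{n,s}$-probability at most $1/(2n)$.
So there exist $y_1,\dots,y_n\in B$ with sum $ns$. Apply data processing to the
sum of $n$ independent variables. This gives
$$D(\tau_{ns}w_m\|w_{n^2})\le\sum_{i=1}^nD(\tau_{y_i}w_{n-1}\|w_n)\le M
\qquad\text{for almost every }s\in J_t.$$

Let $U$ be uniform on the interval $nJ_t$ and independent of $S_m$, and let $v$
be the density of $U+S_m$. Then $v\le1/L_t$ and $v$ has finite variance, so
$\log L_t\le H(v)<\infty$. Averaging the last display, we obtain
$$M\ge\E D(\tau_Uw_m\|w_{n^2})=\E D(\tau_Uw_m\|v)+D(v\|w_{n^2})
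\ge H(v)-H(w_m),$$
as required.
\end{proof}

Let $a$ be the density of $(S_m-mt)/L_t$ under $\pr_t$. Then
$\int a\log a\le M$, and $\int x^2a(x)dx\le4m$ by Lemma \ref{lem:scale}. The
elementary inequality $-a\log a\le ax^2+e^{-1-x^2}$ gives
$\int a\log^+a\le M+4m+1$. Define
$$\epsilon=e^{-2(mA+1)},\qquad\Lambda=e^{2(M+4m+1)/\epsilon},\qquad
E_t=\{z:w_{m,t}(z)>\Lambda/L_t\}.$$
By Markov's inequality,
\begin{equation}\label{eq:peak}
\pr_t(S_m\in E_t)\le\epsilon/2\qquad\text{for every }t\in T.
\end{equation}

\begin{lemma}\label{lem:slow}
With $\delta=\epsilon/(16\sqrt m\Lambda)$, we have $L_s\ge\delta L_t$ whenever
$s\in J_t$.
\end{lemma}
\begin{proof}
Let $I$ be the interval of length $8\sqrt mL_s$ centred at $ms$. Chebyshev's
inequality gives $\pr_s(S_m\in I)\ge3/4$. Since $D(w_{m,s}\|w_{m,t})\le m$,
(\ref{eq:event}) gives $\pr_t(S_m\in I)\ge e^{-2(m+1)}\ge\epsilon$. By
(\ref{eq:peak}), the same probability is at most $\epsilon/2+\Lambda|I|/L_t$.
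\end{proof}

An entropy bound allows a density to have high peaks of small mass. To exclude
these after further convolution, we use (\ref{eq:hyp}) a second time. Let
$\mu_t=w_{n,t}\mathbf 1_{nJ_t}$, a sub-probability density.

\begin{proposition}\label{prop:local}
For every $t\in T$, $\|\mu_t^{*m}\|_\infty\le2\Lambda/L_t$.
\end{proposition}
\begin{proof}
Under $\pr_t$, split $Y_1,\dots,Y_{mn}$ into $m$ blocks of length $n$, with
block sums $V_1,\dots,V_m$. Let $\Omega$ be the event that every $V_j$ lies in
$nJ_t$. Let $W$ be the sum of the first entries of the blocks. It has density
$w_{m,t}$ and is independent of $S_{mn}-W$.

Given the block sums, the first entries are independent with densities
$u_{V_j/n}$. By (\ref{eq:pyth}) and data processing, almost surely on $\Omega$
the conditional law of $W$ has relative entropy at most $mA$ from $w_{m,t}$. So
(\ref{eq:event}) and (\ref{eq:peak}) give
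$$\pr_t(W\notin E_t\mid V_1,\dots,V_m)\ge1/2\qquad
\text{almost surely on }\Omega.$$
Both $\Omega$ and $S_{mn}$ are determined by the block sums. Hence for any
Borel set $I$,
$$\int_I\mu_t^{*m}=\pr_t(\Omega,\ S_{mn}\in I)
\le2\,\pr_t(W\notin E_t,\ S_{mn}\in I)\le\frac{2\Lambda|I|}{L_t}.$$
The last step follows by conditioning on $S_{mn}-W$.
\end{proof}

\begin{proposition}\label{prop:global}
Under (\ref{eq:hyp}), $f$ is regular.
\end{proposition}
\begin{proof}
Fix $t$ and set $t_0=t$. For $j\ge0$, let $t_{j+1}$ be the right endpoint of
$J_{t_j}$. For $j\le0$, let $t_{j-1}$ be the left endpoint of $J_{t_j}$. By
(\ref{eq:super}) and Lemma \ref{lem:slow},
$$K(t_j|t)\ge|j|,\qquad L_{t_j}\ge\delta^{|j|}L_t.$$
In particular, $t_j$ tends to the ends of $T$ as $j\to\pm\infty$. So for each
$s\in T$ there is a $j$ such that $s\in J_{t_j}$ and $t_j$ lies between $t$ and
$s$. For this $j$, (\ref{eq:tilt}) and (\ref{eq:super}) give
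$$w_{n,t}(ns)=e^{-n(K(s|t)-K(s|t_j))}\,w_{n,t_j}(ns)\le e^{-n|j|}\mu_{t_j}(ns).$$
Consequently
\begin{equation}\label{eq:cover}
w_{n,t}\le\sum_{j\in\mathbb Z}e^{-n|j|}\mu_{t_j}.
\end{equation}

Take an integer $q\ge\max(2m,\log(1/\delta))$. Since $|\hat\mu_s|\le1$,
Plancherel's theorem and Proposition \ref{prop:local} give
$$\frac1{2\pi}\int|\hat\mu_s|^q\le\frac1{2\pi}\int|\hat\mu_s|^{2m}
=\|\mu_s^{*m}\|_2^2\le\frac{2\Lambda}{L_s}.$$
By Fourier inversion and H\"older's inequality,
$$\|\mu_{t_{j_1}}*\dots*\mu_{t_{j_q}}\|_\infty
\le\prod_{i=1}^q\left(\frac{2\Lambda}{L_{t_{j_i}}}\right)^{1/q}
\le\frac{2\Lambda}{L_t}\prod_{i=1}^qe^{|j_i|}.$$
Now take the $q$-fold convolution of (\ref{eq:cover}). Since $n\ge2$,
$$\|w_{nq,t}\|_\infty\le\frac{2\Lambda}{L_t}
\Big(\sum_{j\in\mathbb Z}e^{-(n-1)|j|}\Big)^q\le\frac{2\Lambda3^q}{L_t}.$$
Plancherel's theorem and $\sigma_t\le2L_t$ yield
$\sigma_t\int|\phi_t|^{2nq}\le8\pi\Lambda3^q$. Both $q$ and $\Lambda$ depend
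only on $n$ and $\Delta$.
\end{proof}

It remains to treat mixtures. Two coordinates of a mixture share a temperature,
and this turns out to tie that temperature to the energy of the surface.

\begin{lemma}\label{lem:mix}
Let $f$ be admissible and $n\ge3$. If $D(p_{n,2,s}\|G)\le\Delta$ for some
$G\in\cG_2$, then $D(p_{n,1,s}\|g_{1,s})\le n^2(\Delta+3)$.
\end{lemma}
\begin{proof}
Write $\E_h$ for expectation under $h_{n,s}$, and let
$\Gamma(y,y')=\inf_t\{K(y|t)+K(y'|t)\}$. By Lemma \ref{lem:scale},
$e^{\Gamma(Y_1,Y_2)/2}$ has mean at most $9$ under each $\pr_t$, and so also
under $G$. Thus (\ref{eq:dv}) gives $\E_h\Gamma(Y_1,Y_2)\le2(\Delta+3)$.

Suppose that $\sum y_i=ns$. Summing (\ref{eq:three}) and then using convexity,
we find for every $t$ that
$$\sum_iK(y_i|s)\le\sum_iK(y_i|t)\le n\{K(\min_iy_i\,|\,t)+K(\max_iy_i\,|\,t)\}.$$
Hence $\sum_iK(y_i|s)\le n\sum_{i<j}\Gamma(y_i,y_j)$. By exchangeability,
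$\E_hK(Y_1|s)\le n(n-1)(\Delta+3)$.

By (\ref{eq:tilt}), $w_{1,t}(y)\le w_{1,y}(y)=e^{K(y|s)}w_{1,s}(y)$ for every
$t$. The density $v$ of $Y_1$ under $G$ obeys the same bound. Therefore
$$D(u_s\|w_{1,s})\le D(u_s\|v)+\E_hK(Y_1|s)\le\Delta+n(n-1)(\Delta+3),$$
which is at most $n^2(\Delta+3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Relative entropy decreases under projection. So if the first essential supremum
is finite for some $n>k\ge1$, then (\ref{eq:hyp}) holds. By Lemma
\ref{lem:mix}, the same is true if the second is finite for some $n>k\ge2$. In
either case $f$ is regular by Proposition \ref{prop:global}.
\end{proof}

\section{A converse}\label{sec:converse}

In this section $f$ is regular. All constants, including implied ones, depend
only on $f$, and $C$ may change from line to line. Under $\pr_t$, put
$\xi_i=(Y_i-t)/\sigma_t$ and $\kappa=\E_t\xi_1^3$. Let $q_j$ be the density of
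$(\xi_1+\dots+\xi_j)/\sqrt j$, and let $\varphi$ be the standard normal
density. We check that the usual Edgeworth expansion
\cite[Section XVI.2]{Fe} is uniform in $t$.

\begin{lemma}\label{lem:edge}
For all $j>r$, $t\in T$ and $x\in\re$,
$$\left|q_j(x)-\varphi(x)\Big(1+\frac{\kappa(x^3-3x)}{6\sqrt j}\Big)\right|
\le\frac Cj.$$
\end{lemma}
\begin{proof}
Let $\chi$ be the characteristic function of $\xi_1$. By Lemma
\ref{lem:moment}, $\kappa$ is bounded and
$\log\chi(u)=-u^2/2+\kappa(iu)^3/6+O(u^4)$ near zero, uniformly in $t$. So
there is $\gamma>0$ such that, for $|u|\le\gamma\sqrt j$,
$$\left|\chi(u/\sqrt j)^j-e^{-u^2/2}\Big(1+\frac{\kappa(iu)^3}{6\sqrt j}\Big)\right|
\le\frac Cj(u^4+u^6)e^{-u^2/4}.$$

Next let $|u|\ge\gamma$. The variable $W=\xi_1+\dots+\xi_r$ has density at most
$C$, and $\pr_t(|W|\le2\sqrt r)\ge3/4$. For some $\theta$ we have
$1-|\chi(u)|^r=\E_t(1-\cos(uW-\theta))$. The set of $|v|\le2\sqrt r$ for which
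$uv-\theta$ is within $\eta$ of $2\pi\mathbb Z$ has measure at most $C\eta$.
For a small fixed $\eta$ it has probability at most $1/4$, and then
$1-|\chi(u)|^r\ge(1-\cos\eta)/2$. Thus $|\chi(u)|\le\zeta<1$, uniformly in $t$.

By regularity, the range $|u|>\gamma\sqrt j$ contributes at most
$C\sqrt j\,\zeta^{j-r}$ to $\int|\chi(u/\sqrt j)|^jdu$. The Gaussian term is
also exponentially small on that range. Since $q_j$ is continuous for $j>r$,
Fourier inversion gives the result at every $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $j=n-k\ge N$, with $N$ large, and let $V=\xi_1+\dots+\xi_k$. By
(\ref{eq:marg}), the likelihood ratio is
$$\rho=\frac{p_{n,k,t}}{g_{k,t}}=\sqrt{\frac nj}\ \frac{q_j(-V/\sqrt j)}{q_n(0)}.$$
As in \cite{J}, Lemma \ref{lem:edge} gives
\begin{equation}\label{eq:suprho}
\rho\le\frac nj\cdot\frac{\sqrt j+C}{\sqrt n-C}
\le\frac nj\left(1+\frac2{\sqrt n/C-1}\right).
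\end{equation}
Since $D(\pi_{n,k}p\|g_{k,t})\le D(\pi_{n,k}p\|p_{n,k,t})+\log\sup\rho$, data
processing yields (\ref{eq:johnson}).

Now let $k\le n/2$. Lemma \ref{lem:edge} also gives
$$|q_j(x)/\varphi(0)-1|\le C(x^2+|x|/\sqrt j+1/j)\le C'(x^2+1/j),$$
and $q_n(0)/\varphi(0)=1+O(1/n)$. Hence $|\rho-1|\le C(k+V^2)/n$. Since
$\E_tV^4\le Ck^2$, we obtain
$$D(p_{n,k,t}\|g_{k,t})\le\E_t(\rho-1)^2\le Ck^2/n^2.$$

For the lower bound, assume $k\ge2$ and write $\E_h$ for expectation under
$h_{n,t}$. The case $k=1$ of the bound on $|\rho-1|$ gives
$\E_h\xi_1^2=1+O(1/n)\ge1/2$. Under $h_{n,t}$ the $\xi_i$ are exchangeable with
sum zero, so $\E_h\xi_1\xi_2=-\E_h\xi_1^2/(n-1)$. Let
$Q=\sum_{i<l\le k}\xi_i\xi_l$. Then
$$\E_tQ=0,\qquad\E_tQ^2=\binom k2,\qquad
|\E_t(\rho-1)Q|=|\E_hQ|\ge\frac1{2n}\binom k2.$$
The Cauchy--Schwarz inequality gives $\E_t(\rho-1)^2\ge k(k-1)/(8n^2)$. Finally
$\rho\le C$ by (\ref{eq:suprho}), so $\rho\log\rho-\rho+1\ge(\rho-1)^2/(2C)$.
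Taking expectations proves the lower bound. We take the largest of the
constants as $C$, and increase $N$ so that $N>C^2$.
\end{proof}

\section{Two examples in total variation}

To prove Theorem \ref{thm:tv}, we make the microcanonical measure imitate an urn
of $n$ distinct balls, which is the extremal example of \cite{DF80}. For a
discrete spectrum with incommensurate levels, the total energy can determine the
occupation numbers; see for instance \cite{SC}. Convexity of $f$ forces $\omega$
to be nonincreasing, which rules out isolated levels. We use a steep staircase
in their place.

For $n\ge2$, put
$$b=n+1,\qquad z=b+b^2+\dots+b^n-\tfrac12,\qquad I_0=(0,1],\qquad
I_j=(b^{j-1},b^j]\quad(j\ge1).$$
Note that $b^n<z<b^{n+1}$. Given a bounded positive function $\theta$, let
$\nu_\theta$ be the law with density proportional to $\prod\theta(y_i)$ on the
simplex $\{\vc y\in(0,\infty)^n:\sum y_i=z\}$. If $\theta$ converges boundedly
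and almost everywhere to a positive limit, then $\nu_\theta$ converges in total
variation. Let $U_n$ be the event that each of $I_1,\dots,I_n$ contains exactly
one coordinate.

\begin{lemma}\label{lem:stair}
For $n\ge2$ and $\eta>0$, there is a smooth, positive, nonincreasing $\theta$ on
$[0,\infty)$, equal to $1$ on $[0,1/2]$ and eventually constant, such that
$\int_1^{b^n}\theta<\eta$ and $\nu_\theta(U_n)>1-\eta$.
\end{lemma}
\begin{proof}
First take $\theta=\epsilon^{b^j-1}$ on $I_j$ for $0\le j\le n+1$, and keep the
last value thereafter. Suppose that a point of the simplex has $N_j$ coordinates
in $I_j$. Its weight is $\epsilon^{\Sigma-n}$, where $\Sigma=\sum_jN_jb^j$. Now
$\Sigma$ is an integer and $\Sigma\ge z$, so $\Sigma\ge b+\dots+b^n$. Every
$N_j$ is less than $b$. By uniqueness of expansions in base $b$, equality holds
exactly on $U_n$.

The set $U_n$ has positive area, since it contains a neighbourhood of the point
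$y_j=b^j-1/(2n)$. Therefore $\nu_\theta(U_n)\to1$ as $\epsilon\to0$, and clearly
$\int_1^{b^n}\theta\to0$. Fix a small $\epsilon$, extend $\theta$ by $1$ to the
negative axis, and convolve it with a sufficiently narrow smooth probability
density of compact support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Choose pairs $(n_i,\eta_i)$, $i\ge1$, such that $\eta_i\to0$ and every $n\ge2$
occurs infinitely often. Let $\theta_i$ and $z_i$ correspond to the $i$th pair.
Put $\omega_0=1$ and $\alpha_0=1$, and define
$$\omega_i(y)=\omega_{i-1}(y)\,\theta_i(y/\beta_i),\qquad
\alpha_i=\inf\omega_i=\alpha_{i-1}\inf\theta_i.$$
The number $\alpha_i$ does not depend on the scale $\beta_i$. We choose
$\beta_i$ so large that:
\begin{enumerate}
\item $\omega_{i-1}=\alpha_{i-1}$ on $[\beta_i/2,\infty)$, and
$\beta_i/2>\beta_{i-1}z_{i-1}$ if $i\ge2$.
\item $\alpha_{i-1}\beta_i\ge i$ and $\ell(\alpha_{i-1}\beta_i/2)\ge1/\alpha_i$.
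\item $\nu_{\omega_i(\beta_i\,\cdot)}(U_{n_i})>1-\eta_i$.
\end{enumerate}
The third requirement can be met because $\omega_i(\beta_iy)$ converges
boundedly to $\alpha_{i-1}\theta_i(y)$ for $y>0$ as $\beta_i\to\infty$.

The limit $\omega=\lim\omega_i$ equals $\omega_i$ on $[0,\beta_{i+1}/2]$. It is
smooth, positive and nonincreasing. Let $\psi(y)=\int_0^y\omega$. Then
$\psi(\beta_i/2)\ge\alpha_{i-1}\beta_i/2\to\infty$. Define $f=\psi^{-1}$ on
$[0,\infty)$, and $f=\infty$ elsewhere. The derivative $f'=1/\omega(f)$ is
nondecreasing and at least $1$, and $f(x)=x$ on $[0,\beta_1/2]$. So $f$ is
convex and belongs to $\cF$. If $\beta_i/2\le f(x)\le\beta_{i+1}/2$, then
$x\ge\alpha_{i-1}\beta_i/2$, and so $f'(x)\le1/\alpha_i\le\ell(x)$.

Fix $n$, take $i$ with $n_i=n$, and let $t=\beta_iz_i/n$. These energies tend to
infinity. Under $h_{n,t}$, the vector $(Y_j/\beta_i)_{j\le n}$ lies in $U_n$
with probability greater than $1-\eta_i$. On this event $X_1$ lies in
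$(\psi(\beta_i),\psi(b^n\beta_i)]$. The length of this interval is
$$\alpha_{i-1}\beta_i\int_1^{b^n}\theta_i\le2\eta_i\,\psi(\beta_i).$$
Every $G\in\cG_1$ is nonincreasing, so gives the interval mass at most
$2\eta_i$. Thus $d_{TV}(p_{n,k,t},G)\ge2(1-3\eta_i)$ for all $G\in\cG_k$, which
proves (\ref{eq:tv1}).

Next consider the event that $Y_1/\beta_i,\dots,Y_k/\beta_i$ lie in $k$
different intervals among $I_1,\dots,I_n$. Its $h_{n,t}$-probability exceeds
$1-\eta_i$. Under an i.i.d.\ law, its probability is $k!$ times the $k$th
elementary symmetric function of the probabilities of the $n$ intervals. By
Maclaurin's inequality, this is at most $n!/((n-k)!\,n^k)$. The same bound holds
for mixtures, which gives the lower bound in (\ref{eq:tv2}).

For the upper bound, sample $k$ of the coordinates with replacement, as in
\cite{DF80}. The resulting law is in $\cI_k$. The indices are distinct with
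probability $n!/((n-k)!\,n^k)$, and given this the sample has density
$p_{n,k,t}$.
\end{proof}

Our last example, which is admissible but not in $\cF$, shows that Theorem
\ref{thm:main}(a) depends on the use of relative entropy. A uniform bound of
order $k/n$ in total variation does not imply regularity.

\begin{proposition}\label{prop:ig}
There is an admissible $f$ which is not regular, but which satisfies
$d_{TV}(p_{n,k,t},g_{k,t})\le8k/n$ for all $n>k\ge1$ and all $t\in T=(0,\infty)$.
\end{proposition}
\begin{proof}
On $[0,1)$, let $f$ be the quantile function of the density
$\omega(y)=(2\pi y^3)^{-1/2}e^{-1/(2y)}$, and let $f=\infty$ elsewhere. The
$w_{1,t}$ form the inverse Gaussian family, with $c(t)=1/(2t^2)$,
$\sigma_t^2=t^3$ and
$$w_{n,t}(y)=\frac n{\sqrt{2\pi y^3}}\exp\left(-\frac{(y-nt)^2}{2t^2y}\right).$$
The standardised fourth moment is $3+15t$, so $f$ is not regular by Lemma
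\ref{lem:moment}.

Put $\alpha=k/n$ and $W=S_k/(nt)$. Then $\E_tW=\alpha$ and
$(n/t)\E_t(W-\alpha)^2=\alpha$. When $W\le1/2$, the likelihood ratio in
(\ref{eq:marg}) satisfies
$$\rho=\frac{1-\alpha}{(1-W)^{3/2}}\exp\left(-\frac{n(W-\alpha)^2}{2t(1-W)}\right)
\ge1-\alpha-\frac nt(W-\alpha)^2.$$
Since $\pr_t(W>1/2)\le2\alpha$, we conclude that
$d_{TV}(p_{n,k,t},g_{k,t})=2\,\E_t(1-\rho)_+\le8\alpha$.
\end{proof}

\end{document}
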